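# Minimax Rates and Exact Recovery for Oblique Null-Region Boundaries in the Function-on-Function Linear Regression Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the boundary of the null region of the coefficient function can be located in function-on-function regression with fully observed curves. The boundary consists of finitely many separated, unknown $C^r$ curves that are nowhere parallel to an axis, and the coefficient function vanishes there to a known order $\kappa\ge0$. The predictor and the error are sub-Gaussian, with unknown covariances of Sobolev orders $a$ and $b$, and $r>\kappa+a+1$ is an integer. The problem is governed by the exponent
$$\theta=2(\kappa+a-b)+1+1/r .$$
If $\theta>0$, a least squares estimator based on differences of the response attains the rate $n^{-1/\theta}$. This rate is minimax for Gaussian errors and stationary Gaussian predictors with a regular spectral density. If $\theta<0$, the whole boundary is recovered exactly, with probability one, from a single pair of curves. If $\theta=0$, a fixed finite number of pairs suffices. For $0<\theta<1/r$, different boundaries give mutually singular laws, and yet in the Gaussian setting no finite sample allows exact recovery.

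## 1. Introduction

The function-on-function (FoF) linear regression model relates a functional response to the whole trajectory of a functional predictor (Ramsay and Silverman, 2005). It reads
$$Y_i(t)=\int_{\mathcal S}X_i(s)\beta(s,t)\,ds+\varepsilon_i(t),\qquad t\in\mathcal T,\quad i=1,\dots,n, \tag{1}$$
where $\mathcal S=\mathcal T=[0,1]$. The pairs $(X_i,\varepsilon_i)$ are independent copies of a pair $(X,\varepsilon)$ of independent, centred random elements of $L^2[0,1]$. The *null region* is the interior of $\{\beta=0\}$ in $\mathcal S\times\mathcal T$. It shows which parts of the predictor do not act on which parts of the response.

For a scalar response, estimators of the null region were proposed by James et al. (2009), Zhou et al. (2013) and Lin et al. (2017). Centofanti et al. (2020) raised the problem for model (1). They introduced the S-LASSO estimator and stated its pointwise sign consistency under an irrepresentable condition. Bernardi et al. (2021) obtained selection consistency with an overlapping group penalty. In the historical model of Malfait and Ramsay (2003), Xun and Cao (2019) estimated a constant lag and left a time-dependent lag for future work. Minimax results for model (1) concern prediction and related norms (Sun et al., 2018; Dette and Tang, 2021).

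To our knowledge, the accuracy with which a null region of unknown shape can be located in model (1) has not been determined. We determine it for boundaries that are oblique to the axes, under the conditions of Sections 2 and 3. The minimax rate is $n^{-1/\theta}$ when $\theta>0$. It exceeds any given power of $n$ as $\theta$ decreases to zero, and for $\theta<0$ one pair $(X_1,Y_1)$ determines the boundary.

The reason is specific to a functional response. As $t$ varies, an oblique boundary $s=\gamma(t)$ sweeps along the predictor and transfers its fine structure to the response. A high-order difference of $Y$ with step $h$ contains a signal of variance $h^{2\kappa+2a+1}$, which depends essentially on $X$ near $\gamma(t)$, and an error of variance $h^{2b-1}$. Up to precision $h$, the boundary is a polynomial on intervals of length $h^{1/r}$. Each such interval carries about $h^{1/r-1}$ nearly independent differences. The information at resolution $h$ is thus $nh^\theta$, which grows under refinement when $\theta<0$.

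Several earlier ideas enter the argument. Differencing turns the boundary into moving points of impact. For a scalar response such points can be located faster than $n^{-1/2}$ (McKeague and Sen, 2010; Kneip et al., 2016). A constant lead–lag between two semimartingales can be estimated from one pair of paths (Hoffmann et al., 2013). The term $1/r$ in $\theta$ is familiar from boundary estimation in images (Korostelev and Tsybakov, 1993), and the remaining terms resemble those for change points in inverse problems (Neumann, 1997; Goldenshluger et al., 2006). The upper bound uses local entropy in the manner of Le Cam (1973) and Birgé (1983).

The lower bound has an additional difficulty. For $0<\theta<1/r$, any two boundaries can be distinguished without error, so arguments based on finitely many coefficient functions fail. We use the second moment method (Ingster and Suslina, 2003) with a prior under which two independent boundaries rarely stay close at any scale. Discrete priors of this kind were used by Benjamini et al. (1998) and Arias-Castro et al. (2008).

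Section 2 describes the coefficient functions and the estimator. Section 3 states the main results, Section 4 gives two examples, and Section 5 concludes. Proofs are collected in the Supplementary Material at the end.

## 2. Methodology

Functions on $[0,1]$ are extended by zero. We write $\hat f(\xi)=\int f(s)e^{-i\xi s}ds$, $\langle\xi\rangle=(1+\xi^2)^{1/2}$ and
$$\|f\|_\nu^2=\frac1{2\pi}\int\langle\xi\rangle^{2\nu}|\hat f(\xi)|^2d\xi .$$
The $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We read $x_+^0$ as $1\{x>0\}$.

### 2.1. Locally sparse coefficient functions

Fix $\kappa\ge0$, $\bar a>1/2$, an integer $r>\kappa+\bar a+1$, a constant $L\ge2$, and a closed interval $\mathcal S_0$ with $[1/4,3/4]\subset\mathcal S_0\subset\mathcal S$.

An *edge* is a function $e(s,t)=F(\sigma(s-\gamma(t)),t)$ on $\mathbb R\times\mathcal T$, with $\sigma=\pm1$, that vanishes for $s\notin\mathcal S_0$ and satisfies the following.

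- **(E1)** $\gamma\in C^r(\mathcal T)$, $|\gamma^{(i)}|\le L$ for $i\le r$, and $|\gamma'|\ge1/L$.
- **(E2)** $F(u,t)=0$ for $u\notin(0,1)$. On $u>0$, the following derivatives are continuous and satisfy
$$|\partial_u^j\partial_t^iF|\le Lu^{\kappa-j-i/r}\quad(j\le r+2,\ i\le r),\qquad\int_0^1|\partial_t^rF|\,du\le L .$$
- **(E3)** $|F(u,t)|\ge u^\kappa/L$ for $0<u\le1/L$.

The typical profile $F$ is $u_+^\kappa$ times a smooth amplitude that does not vanish at $u=0$. Thus $\kappa=0$ is a jump, $\kappa=1$ is a kink, and larger values describe smoother contact with zero.

The class $\mathcal B=\mathcal B(\kappa,r,L)$ consists of the functions
$$\beta=\beta^\circ+e_1+\dots+e_q,\qquad0\le q\le L,$$
such that:

- the $e_l$ are edges with $\gamma_{l+1}-\gamma_l\ge1/L$;
- the *regular part* $\beta^\circ$ is continuous, and is $C^r$ in $t$ with $|\partial_t^r\beta^\circ|\le L$;
- the boundary $\Gamma(\beta)$ of the null region is the union of the graphs of the $\gamma_l$.

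The number of edges, their curves and profiles, and the regular part are all unknown. For each $\beta$ we fix one such representation, and we put $\Gamma_t(\beta)=\{\gamma_1(t),\dots,\gamma_q(t)\}$. Subsets of $\mathcal S$ are compared in the Hausdorff distance $\operatorname{dist}$, with the empty set at distance one from every nonempty set.

### 2.2. The differenced least squares estimator

Let
$$\Delta_hf(t)=\sum_{j=0}^r(-1)^{r-j}\binom rjf(t+jh),$$
always acting on the variable $t$. An interval $J$ is *admissible* if $J^+=J+[0,rh]\subset\mathcal T$. For such $J$ and $\alpha,\beta\in\mathcal B$, define
$$Q_{h,J}(\alpha)=\sum_{i=1}^n\int_J\big(\Delta_hY_i(t)-\langle X_i,\Delta_h\alpha(\cdot,t)\rangle\big)^2dt,$$
$$d(\alpha,\beta)^2=\frac1{h^{2\kappa+1}|J|}\int_J\|\Delta_h(\alpha-\beta)(\cdot,t)\|^2dt .$$

The differenced least squares (DLS) estimator uses three constants $\eta,R,h_0>0$, which are chosen in the proofs and depend only on $(\kappa,r,\bar a,L)$. Let $\mathcal N_{h,J}$ be a maximal $\eta$-separated subset of $(\mathcal B,d)$. It is finite by Lemma 4. Put $h_k=2^{-k}h_0$. We describe the estimator at a point $t\le1/2$. For $t>1/2$, time is reversed.

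*Refining version.* Let $J_k=[t,t+h_k^{1/r}]$, and let $\alpha_0$ minimize $Q_{h_0,J_0}$ over $\mathcal N_{h_0,J_0}$. Given $\alpha_k$, let $\alpha_{k+1}$ minimize $Q_{h_{k+1},J_{k+1}}$ over those $\alpha\in\mathcal N_{h_{k+1},J_{k+1}}$ that satisfy
$$\sup_{t'\in J_{k+1}}\operatorname{dist}\big(\Gamma_{t'}(\alpha),\Gamma_{t'}(\alpha_k)\big)\le2Rh_k. \tag{2}$$
If there is no such $\alpha$, put $\alpha_{k+1}=\alpha_k$. The sets $\Gamma_t(\alpha_k)$ form a Cauchy sequence, and $\hat\Gamma_t$ denotes its limit.

*Unrestricted version.* Let $\tilde J_k=[t,t+(k+1)h_k^{1/r}]$, and let $\tilde\alpha_k$ minimize $Q_{h_k,\tilde J_k}$ over $\mathcal N_{h_k,\tilde J_k}$. Let $\tilde\Gamma_t$ be the limit of $\Gamma_t(\tilde\alpha_k)$, or the empty set if there is no limit. Finally, let $\tilde\Gamma$ be the closure of $\{(s,t):t\in\mathbb Q\cap\mathcal T,\ s\in\tilde\Gamma_t\}$.

**Remark 1.** Neither version uses the covariances of $X$ and $\varepsilon$, or their orders beyond the bound $\bar a$. No final resolution has to be selected. By (2), the steps taken after the data cease to be informative move the refining estimate by only a constant multiple of the last informative resolution.

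## 3. Theoretical Properties of the DLS Estimator

Let $1/2<a\le\bar a$ and $b>1/2$, and put
$$\mu=\kappa+a+\tfrac12,\qquad\theta=2(\mu-b)+\frac1r .$$
The upper bounds require three conditions.

**C.1.** $X=\sum_j\zeta_jx_j$, where the $x_j\in L^2(\mathcal S)$ are deterministic with $\sum_j\|x_j\|^2<\infty$. The $\zeta_j$ are independent, have unit variance, and satisfy $Ee^{u\zeta_j}\le e^{Lu^2}$ for all real $u$.

**C.2.** $\operatorname{Var}\langle X,f\rangle\le L\|f\|_{-a}^2$ for all $f\in L^2(\mathcal S)$, and $\operatorname{Var}\langle X,f\rangle\ge L^{-1}\|f\|_{-a}^2$ for all $f\in L^2(\mathcal S_0)$.

**C.3.** $E\exp\langle\varepsilon,g\rangle\le\exp(L\|g\|_{-b}^2)$ for all $g\in L^2(\mathcal T)$.

C.1 covers Gaussian predictors and predictors with bounded independent principal component scores. C.2 does not require stationarity. It holds with $a=1$ for the Ornstein–Uhlenbeck process, and for Brownian motion if $0\notin\mathcal S_0$. A Gaussian Matérn process with smoothness parameter $\nu$ has order $\nu+1/2$ in C.2 and C.3.

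The first theorem gives the rate of convergence.

**Theorem 1.** *Assume C.1–C.3 and $\theta>0$. There are $c,C>0$, depending only on $(\kappa,r,\bar a,L,\theta)$, such that for all $n\ge1$, $\beta\in\mathcal B$, $t\in\mathcal T$ and $x>0$,*
$$\Pr\big\{\operatorname{dist}(\hat\Gamma_t,\Gamma_t(\beta))>x\big\}\le C\exp(-cnx^\theta).$$
*In particular, $E\operatorname{dist}(\hat\Gamma_t,\Gamma_t(\beta))\le Cn^{-1/\theta}$.*

The curves are Lipschitz. Hence the same order holds for the loss integrated over $t$, if $\hat\Gamma_t$ is computed on a grid of mesh at most $n^{-1/\theta}$ and extended as a step function.

The second theorem shows that the error vanishes altogether beyond the threshold.

**Theorem 2.** *Assume C.1–C.3. If $\theta<0$, then*
$$\Pr\{\tilde\Gamma=\Gamma(\beta)\}=1$$
*for every $\beta\in\mathcal B$ and every $n\ge1$. If $\theta=0$, the same holds for all $n\ge n_0(\kappa,r,\bar a,L)$.*

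For the lower bound we use the following conditions. Gaussian Matérn processes of orders $a$ and $b$ satisfy all of C.1–C.5 when $L$ is large.

**C.4.** $X$ is the restriction of a centred stationary Gaussian process whose spectral density satisfies $|w^{(k)}(\xi)|\le L\langle\xi\rangle^{-2a-k}$ for $k=0,1,2$.

**C.5.** $\varepsilon$ is Gaussian, and $\operatorname{Var}\langle\varepsilon,g\rangle\ge L^{-1}\|g\|_{-b}^2$ for all $g\in L^2(\mathcal T)$.

**Theorem 3.** *Assume C.4, C.5, $\theta>0$ and $L\ge L_0(\kappa,r)$. For each $t\in(0,1)$ there is $c>0$ such that, for every $n\ge1$ and every estimator $\check\Gamma_t$,*
$$\sup_{\beta\in\mathcal B}\Pr\big\{\operatorname{dist}(\check\Gamma_t,\Gamma_t(\beta))\ge cn^{-1/\theta}\big\}\ge\frac18 .$$
*There is also $c'>0$ such that, for every $n\ge1$ and every jointly measurable estimator,*
$$\sup_{\beta\in\mathcal B}E\int_{\mathcal T}\operatorname{dist}(\check\Gamma_t,\Gamma_t(\beta))\,dt\ge c'n^{-1/\theta}.$$
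*The estimators may depend on the laws of $X$ and $\varepsilon$.*

Under C.1–C.5 with $L\ge L_0$, the minimax rate is therefore $n^{-1/\theta}$ for $\theta>0$, with no logarithmic gap. Exact recovery over $\mathcal B$ from a finite sample is possible if and only if $\theta\le0$.

**Remark 2.** Under C.1–C.3 with $b>\mu$, two elements of $\mathcal B$ with different boundaries give mutually singular laws of $(X_1,Y_1)$. Under C.1–C.5 with $L\ge L_0$, the range $\mu<b<\mu+1/(2r)$ is thus one in which any two boundaries are perfectly distinguishable, although the boundary cannot be recovered exactly.

**Remark 3.** Obliqueness cannot be dropped. If constant curves $\gamma$ are allowed, then under C.4 and C.5 the minimax error is at least of order $n^{-1/(2\mu)}$, whatever the value of $b$. Since $\theta<2\mu$, an oblique boundary of unknown shape is easier to locate than a straight boundary parallel to the $t$-axis.

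**Remark 4.** The null region of a tensor product spline is made of knot rectangles. With $M$ equally spaced knots in $s$, its integrated distance from an oblique boundary is at least of order $1/M$. The regime $M=o(n^{1/4})$ of Centofanti et al. (2020) therefore cannot reach the rate of Theorem 1 when $\theta\le4$.

## 4. Examples

### 4.1. Regions bounded by closed curves

A closed boundary has points where its tangent is parallel to an axis. Finitely many such points do not prevent exact recovery.

Let $\mathcal B_\infty(\kappa)$ consist of the coefficient functions of the following form. The set $\Omega=\{\beta\ne0\}$ is the interior of its closure, and this closure lies in the interior of $\mathcal S_0\times\mathcal T$. The boundary $\partial\Omega$ consists of finitely many disjoint simple closed $C^\infty$ curves, whose tangents are parallel to an axis at only finitely many points. The function $\beta$ is smooth in $\Omega$. Near $\partial\Omega$, it is the $\kappa$th power of the distance to $\partial\Omega$ times a function that is smooth and nonzero up to $\partial\Omega$. No bounds on the number of curves or on any derivative are imposed.

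**Corollary 1.** *Under C.1–C.3 with $b>\kappa+a+1/2$, there is an estimator based on $(X_1,Y_1)$ that equals the null region almost surely for every $\beta\in\mathcal B_\infty(\kappa)$. Under C.4 and C.5 with $b<\kappa+a+1/2$, no estimator based on a finite sample has this property.*

### 4.2. The historical model with a varying lag

Let $\beta(s,t)=A(s,t)1\{t-D(t)<s<t\}$, where $A$ is smooth and nonvanishing, and the lag $D>0$ is $C^3$ with $D'\ne1$. Restrict $t$ to a compact interval on which both boundaries stay in the interior of $\mathcal S_0$, and rescale it to $\mathcal T$. Then $\beta\in\mathcal B(0,3,L)$ for large $L$, so Theorems 1 and 2 apply to the lag function.

For an Ornstein–Uhlenbeck predictor and Gaussian Matérn errors of order $b$, we have $\theta=10/3-2b$. This gives the following rates.

| Order $b$ of the error | Minimax error over $\mathcal B(0,3,L)$ |
|---|---|
| $1$ (Ornstein–Uhlenbeck) | $n^{-3/4}$ |
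| $3/2$ | $n^{-3}$ |
| $8/5$ (pairwise singular laws) | $n^{-15/2}$ |
| $b>5/3$ | $0$, already for $n=1$ |

For a boundary parallel to the $t$-axis, the error is at least of order $n^{-1/3}$ in every row.

## 5. Conclusion

For separated oblique $C^r$ boundaries with $r>\kappa+a+1$, one exponent determines both the minimax rate and the possibility of exact recovery. The smoothness of the error plays a central role, because a smooth error leaves visible the fine structure that the boundary transfers from the predictor to the response.

The results have limits. The curves are observed completely and without measurement error, which is essential for exact recovery. The order $\kappa$ is known. The DLS estimator is defined through nets and is not proposed as a practical algorithm. Boundaries with $r\le\kappa+a+1$, and the case $\theta=0$ with $n<n_0$, are not settled here.

## Supplementary Material

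### A. Auxiliary lemmas

In Parts A and B, C.1–C.3 are assumed. In Part A, constants, including those implied by $\lesssim$, depend only on $(\kappa,r,\bar a,L)$. Intervals $J$ are admissible, and "small $h$" means $h\le h_0$, where $h_0$ is decreased finitely many times.

Note that $r-\mu>1/2$. The regular part of any $\beta\in\mathcal B$ therefore satisfies
$$\|\Delta_h\beta^\circ(\cdot,t)\|\le Lh^r\le Lh^{\mu+1/2}. \tag{3}$$
Fix $p\in(1,2)$ with $p<2(r-\kappa-\bar a)-1$, so that $2\mu+p<2r$.

**Lemma 1.** *Let $e,\tilde e$ be edges with curves $\gamma,\tilde\gamma$. Put $f=\Delta_he(\cdot,t)$ and $g=\Delta_h\tilde e(\cdot,t')$.*

*(i) $|\hat f(\xi)|\lesssim\langle\xi\rangle^{-\kappa-1}\min(1,h\langle\xi\rangle)^r$.*

*(ii) If $|w^{(k)}(\xi)|\lesssim\langle\xi\rangle^{-2a-k}$ for $k\le2$, then*
$$\Big|\int w\,\hat f\,\overline{\hat g}\,d\xi\Big|\lesssim h^{2\mu}\Big(1+\frac{|\gamma(t)-\tilde\gamma(t')|}h\Big)^{-p}.$$

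*(iii) $\|f\|_{-a}\gtrsim h^\mu$.*

*Proof.* We first show that
$$|\partial_\xi^k\partial_t^i\hat F(\xi,t)|\lesssim\langle\xi\rangle^{-\kappa-1-k+i/r},\qquad k\le2,\ i\le r. \tag{4}$$
Put $\nu=\kappa+k-i/r$. By (E2), the $j$th $u$-derivative of $u^k\partial_t^iF$ is $O(u^{\nu-j})$ for $j\le r+2$. Suppose that $\nu>-1$. The bound is immediate for $|\xi|\le1$. For $|\xi|>1$, split the Fourier integral with a smooth cutoff at $u\asymp1/|\xi|$. Bound the inner part directly, and integrate the outer part by parts $r+2$ times. Since $r+2>\nu+1$, both parts are $O(|\xi|^{-\nu-1})$. The only other case is $\kappa=k=0$, $i=r$. There, (4) holds for almost every $t$ by the integral condition in (E2), which suffices below.

Write $\hat f(\xi)=e^{-i\xi\gamma(t)}m(\xi)$. Then $m(\xi)$ is the difference $\Delta_h$, at $v=t$, of
$$v\mapsto e^{-i\xi(\gamma(v)-\gamma(t))}\hat F(\sigma\xi,v),\qquad v\in[t,t+rh].$$
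By (E1) and (4), each $v$-derivative of this function costs at most a factor $\langle\xi\rangle$. Each $\xi$-derivative gives a factor $h+\langle\xi\rangle^{-1}$. Bounding the difference either by the supremum or by $h^r$ times the $r$th derivative yields
$$|m^{(k)}(\xi)|\lesssim\langle\xi\rangle^{-\kappa-1}\min(1,h\langle\xi\rangle)^r(h+\langle\xi\rangle^{-1})^k,\qquad k\le2 .$$
This proves (i).

For (ii), let $x=|\gamma(t)-\tilde\gamma(t')|$ and insert a smooth dyadic partition of unity in $\xi$. After zero or two integrations by parts, the piece with $\langle\xi\rangle\asymp N$ is at most a constant times
$$N^{-2\mu}\min(1,Nh)^{2r}\min\Big\{1,\Big(\frac{h+1/N}x\Big)^p\Big\}.$$
Since $2r>2\mu+p$, the sum over dyadic $N\ge1$ is $O(h^{2\mu}\min\{1,(h/x)^p\})$.

For (iii), the numbers $\sigma\gamma(t+jh)$, $0\le j\le r$, are monotone in $j$ with gaps of at least $h/L$. Let $j_*\in\{0,r\}$ give the smallest, and put $u=\sigma(s-\gamma(t+j_*h))$. For $0<u<h/L$, only one term of the difference is nonzero, so $f(s)=\pm F(u,t+j_*h)$. By (E3), this has constant sign and modulus at least $u^\kappa/L$. Let $v(s)=v_0(Lu/h)$, where $v_0\ge0$ is a fixed nonzero smooth function supported in $(0,1)$. Then $|\langle f,v\rangle|\gtrsim h^{\kappa+1}$ and $\|v\|_a\lesssim h^{1/2-a}$. Duality gives (iii). ∎

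We record two consequences. For a single edge, $|\gamma(t)-\gamma(t')|\ge|t-t'|/L$. Since $p>1$, Lemma 1(ii), Schur's test and (3) give
$$\Big\|\int_Jg(t)\Delta_h\beta(\cdot,t)\,dt\Big\|_{-a}^2\lesssim h^{2\mu+1}\|g\|^2,\qquad g\in L^2(J),\ \beta\in\mathcal B. \tag{5}$$

Next, define
$$d_a(\alpha,\beta)^2=\frac1{h^{2\mu}|J|}\int_J\|\Delta_h(\alpha-\beta)(\cdot,t)\|_{-a}^2dt .$$
For every $W\ge1$,
$$d_a(\alpha,\beta)\le W^{\bar a}d(\alpha,\beta)+CW^{-1/2}. \tag{6}$$
Indeed, the frequencies with $\langle\xi\rangle\ge1/(Wh)$ give the first term. Other frequencies exist only if $h<1/W$. By Lemma 1(i) and (3), they contribute $O(W^{-2(r-\mu)}+h)=O(1/W)$ to $d_a^2$.

**Lemma 2 (separation).** *There are $\eta_0,R_0,R>0$ with the following property for small $h$. If $d_a(\alpha,\beta)\le\eta_0$, then $\operatorname{dist}(\Gamma_t(\alpha),\Gamma_t(\beta))\le R_0h$ on at least half of $J$. If also $|J|=h^{1/r}$, this distance is at most $Rh$ on all of $J$.*

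*Proof.* Take $R_0h<1/(2L)$, and suppose that the distance at $t$ exceeds $R_0h$. After exchanging $\alpha$ and $\beta$ if necessary, some edge $e$ of $\beta$ is at time $t$ farther than $R_0h$ from every edge of $\alpha$ and from every other edge of $\beta$. With $f=\Delta_he(\cdot,t)$, Lemma 1 and (3) give
$$\langle\Delta_h(\beta-\alpha)(\cdot,t),f\rangle_{-a}\ge h^{2\mu}\big(c-CR_0^{-1}-Ch^{1/2}\big),\qquad\|f\|_{-a}\lesssim h^\mu .$$
For large $R_0$ and small $h$, it follows that $\|\Delta_h(\beta-\alpha)(\cdot,t)\|_{-a}\ge c'h^\mu$. The first claim holds with $\eta_0=c'/2$.

Since $R_0h<1/(2L)$, the two functions then have the same number of edges, and $|\gamma_l^\alpha-\gamma_l^\beta|\le R_0h$ on half of $J$. If $|J|=h^{1/r}$, this difference is within $2Lh$ of a polynomial of degree less than $r$ on $J$. By the Remez inequality (Borwein and Erdélyi, 1995), such a polynomial that is bounded by $B$ on a subset of half the length of $J$ is bounded by $C(r)B$ on $J$. This gives the second claim. ∎

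Put $\bar b=\min(b,\mu+1/2)$.

**Lemma 3 (least squares).** *There is $\eta>0$ such that, for small $h$, $d\le\eta$ implies $d_a\le\eta_0$ and the following holds. Let $\beta\in\mathcal B$ be the true coefficient function. Let $\mathcal A\subset\mathcal B$ be finite and deterministic, and let $\alpha^*\in\mathcal A$ satisfy $d(\alpha^*,\beta)\le\eta$. With probability at least*
$$1-4|\mathcal A|\exp\big(-cn|J|h^{2\mu-2\bar b}\big),$$
*every $\alpha\in\mathcal A$ with $Q_{h,J}(\alpha)\le Q_{h,J}(\alpha^*)$ satisfies $d_a(\alpha,\beta)\le\eta_0$.*

*Proof.* Give $L^2(J)^n$ its usual inner product divided by $n|J|h^{2\mu}$, and mark it by a star. Put
$$V^\alpha=\big(\langle X_i,\Delta_h(\alpha-\beta)(\cdot,t)\rangle\big)_{i\le n},\qquad\mathcal E=(\Delta_h\varepsilon_i)_{i\le n},\qquad m(\alpha)^2=E\|V^\alpha\|_*^2 .$$
Up to a positive factor and a term free of $\alpha$, the criterion equals $\|V^\alpha\|_*^2-2\langle V^\alpha,\mathcal E\rangle_*$. Edges are supported in $\mathcal S_0$, so C.2 and (3) give
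$$m(\alpha)\le\sqrt L\,d_a(\alpha,\beta),\qquad d_a(\alpha,\beta)\le\sqrt L\,m(\alpha)+Ch^{1/2}. \tag{7}$$

By C.1, $V^\alpha=A\zeta$, where $\zeta$ collects the scores of $X_1,\dots,X_n$ and $\|A\|_{HS}=m(\alpha)$. By C.2 and (5), $\|A\|_{op}^2\lesssim h/(n|J|)$. For independent, centred, unit-variance, uniformly sub-Gaussian coordinates, Theorem 2.1 of Rudelson and Vershynin (2013) gives
$$\Pr\big\{\big|\|A\zeta\|-\|A\|_{HS}\big|>\tau\big\}\le2\exp(-c\tau^2/\|A\|_{op}^2).$$
It extends from matrices to Hilbert–Schmidt operators by truncation. Hence $|\|V^\alpha\|_*-m(\alpha)|\le\tau$, except with probability $2\exp(-c\tau^2n|J|/h)$.

Since $\bar b<r$, we have $|e^{ih\xi}-1|^r\lesssim|h\xi|^{\bar b}$. The adjoint difference therefore satisfies $\|\Delta_h^*g\|_{-b}\lesssim h^{\bar b}\|g\|$. Conditioning on the predictors and using C.3, we get $|\langle V^\alpha,\mathcal E\rangle_*|\le\tau\|V^\alpha\|_*$, except with probability $2\exp(-c\tau^2n|J|h^{2\mu-2\bar b})$.

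Take a union bound over $\mathcal A$, noting that $h^{-1}\ge h^{2\mu-2\bar b}$. On the resulting event, $Q_{h,J}(\alpha)\le Q_{h,J}(\alpha^*)$ implies $\|V^\alpha\|_*\le\|V^{\alpha^*}\|_*+2\tau$, and hence $m(\alpha)\le m(\alpha^*)+4\tau$. By (6) and (7),
$$d_a(\alpha,\beta)\le L\big(W^{\bar a}\eta+CW^{-1/2}\big)+4\sqrt L\,\tau+Ch^{1/2}.$$
Choose $W$ large and then $\eta,\tau,h_0$ small, so that the right side is at most $\eta_0$. The first assertion then also follows from (6). ∎

The constants $\eta$ and $R$ of the estimator are those of Lemmas 3 and 2.

**Lemma 4 (entropy).** *Let $h$ be small and $|J|=Kh^{1/r}$, with an integer $K\ge1$. Then*
$$\log|\mathcal N_{h,J}|\lesssim K+\log(1/h).$$
*If $K=1$, then for every $\beta\in\mathcal B$ at most $C$ elements $\alpha\in\mathcal N_{h,J}$ satisfy*
$$\sup_{t\in J}\operatorname{dist}(\Gamma_t(\alpha),\Gamma_t(\beta))\le6Rh .$$

*Proof.* Fix $W\ge1$. Attach to each edge the two functions
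$$\gamma(t)/h,\qquad H(y,t)=h^{-\kappa-1}\hat F(\sigma y/h,t),\qquad t\in J^+,\ 1/W\le|y|\le W .$$
By (4), $H$ is bounded and Lipschitz in $(y,t/h^{1/r})$, with constants $C_W$.

Suppose that $\alpha$ and $\alpha'$ have the same number of edges and that their attached functions agree within $\tau$. On the band $1/W\le h|\xi|\le W$, the Fourier transforms of corresponding edges differ by at most $C_W\tau h^{\kappa+1}$. Outside the band we use Lemma 1(i), and for the regular parts we use (3). This gives
$$d(\alpha,\alpha')^2\le C_W\tau^2+C/W+Ch .$$
Choose $W$, then $\tau$ and $h_0$, so that this is less than $\eta^2$. It now suffices to count the cells of a partition of the attached functions into sets of diameter $\tau$ in the supremum norm.

Cover $J^+$ by $O(K)$ intervals of length $h^{1/r}$. By the Arzelà–Ascoli theorem, the functions $H$ need a bounded number of cells on each interval, and so $e^{CK}$ cells in total.

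For $\gamma$, the Taylor polynomial of degree $r-1$ at the left end of $J$ needs $h^{-C}$ cells. After $J^+$ is rescaled to unit length, the remainder divided by $h$ lies in a $C^r$ ball of radius $O(K^r)$. The $\tau$-entropy of a $C^r[0,1]$ ball of radius $B\ge\tau$ is $O((B/\tau)^{1/r})$ (Kolmogorov and Tikhomirov, 1959). This proves the first claim.

For the second, take $6Rh<1/(2L)$, so that $\alpha$ and $\beta$ have equally many edges. The function $(\gamma_l^\alpha-\gamma_l^\beta)/h$ is bounded on $J$. In the variable $t/h^{1/r}$, its $r$th derivative is bounded on $J^+$. It therefore lies in a fixed $C^r$ ball, which needs a bounded number of cells. ∎

### B. Proofs of Theorems 1 and 2

Take $h_0$ small enough for Part A to apply and for all the intervals in Section 2.2 to be admissible.

*Proof of Theorem 1.* Since $\theta>0$, we have $\bar b=b$. Let $\mathcal A_0=\mathcal N_{h_0,J_0}$. For $k\ge1$, let $\mathcal A_k$ consist of the elements of $\mathcal N_{h_k,J_k}$ whose boundary is within $6Rh_k$ of the true boundary throughout $J_k$. These sets are deterministic, and $|\mathcal A_k|\le C$ by Lemma 4.

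By maximality, $\mathcal N_{h_k,J_k}$ contains some $\alpha_k^*$ with $d(\alpha_k^*,\beta)\le\eta$. By Lemmas 3 and 2, its boundary is within $Rh_k$ of the true one on $J_k$. In particular, $\alpha_k^*\in\mathcal A_k$. Let $E_k$ be the event of Lemma 3 for $(\mathcal A_k,\alpha_k^*)$. Then
$$\Pr(E_k^c)\le C\exp(-cnh_k^\theta).$$

We claim that, on $E_0\cap\dots\cap E_k$, the boundary of $\alpha_k$ is within $Rh_k$ of the true one on $J_k$. For $k=0$, this follows from Lemma 2. Suppose that it holds for $k$. Then $\alpha_{k+1}^*$ satisfies (2). Every candidate satisfying (2) is within $3Rh_k=6Rh_{k+1}$ of the true boundary on $J_{k+1}$, and so belongs to $\mathcal A_{k+1}$. On $E_{k+1}$, the minimizer thus has $d_a(\alpha_{k+1},\beta)\le\eta_0$, and Lemma 2 completes the induction.

On the same event, (2) gives
$$\operatorname{dist}(\hat\Gamma_t,\Gamma_t(\beta))\le Rh_k+\sum_{j\ge k}2Rh_j=5Rh_k .$$
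For $x\in(0,1)$, take the smallest $k$ with $5Rh_k\le x$, so that $h_k\ge cx$. If $nh_k^\theta\ge1$, the failure probability is at most
$$\sum_{j\le k}C\exp(-cnh_j^\theta)\le C'\exp(-cnh_k^\theta).$$
If $nh_k^\theta<1$, the asserted bound is trivial after enlarging $C$. For $x\ge1$, the probability is zero. Integration over $x$ gives the bound on the expectation. ∎

*Proof of Theorem 2.* Put
$$\bar\theta=2(\mu-\bar b)+1/r=\max(\theta,\,1/r-1).$$
Fix $t$, and apply Lemma 3 with $\mathcal A=\mathcal N_{h_k,\tilde J_k}$. By Lemma 4,
$$\Pr\{d_a(\tilde\alpha_k,\beta)>\eta_0\}\le4\exp\big\{(k+1)(C-cnh_k^{\bar\theta})\big\}.$$
If $\theta<0$, then $\bar\theta<0$ and this is summable for every $n\ge1$. If $\theta=0$, it is summable for $n\ge n_0=\lceil(C+1)/c\rceil$.

By the Borel–Cantelli lemma and Lemma 2, almost surely for all large $k$ the two boundaries are within $R_0h_k$ at some point of $\tilde J_k$. Hence
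$$\operatorname{dist}(\Gamma_t(\tilde\alpha_k),\Gamma_t(\beta))\le R_0h_k+2L|\tilde J_k|\to0 .$$
Thus, almost surely, $\tilde\Gamma_t=\Gamma_t(\beta)$ for all rational $t$. The curves are continuous, so $\tilde\Gamma=\Gamma(\beta)$. ∎

### C. Proof of Theorem 3

In this part, constants may also depend on $a$ and $b$. The prior is built from the following random function.

**Lemma 5.** *Let $0<\rho<1/r$. There are $\lambda,c_0>0$ and a random $G\in C^r(\mathbb R)$, supported in $[0,1]$ and with $|G^{(i)}|\le1$ for $i\le r$, such that*
$$\Pr\{G(x)\ge c_0\}=\Pr\{G(x)\le-c_0\}\ge\tfrac14\qquad\text{for }x\in[\tfrac14,\tfrac34],$$
*and*
$$\sup_fE\exp\{\lambda V(G,f)\}<\infty,\qquad V(G,f)=\int_0^1|G(x)-f(x)|^{-\rho}dx .$$
*The supremum is over all deterministic measurable $f$.*

*Proof.* Choose $r'$ with $r<r'<1/\rho$. Let $\psi$ be smooth, supported in $[0,2]$, and equal to one on $[1/2,3/2]$. Put
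$$G(x)=c\sum_{j\ge1}\sum_{k=0}^{2^j-2}2^{-jr'}\omega_{jk}\psi(2^jx-k),$$
where the $\omega_{jk}$ are independent and uniform on $[-1,1]$. Since $r'>r$, the derivative bounds hold for small $c$. For $x\in[1/4,3/4]$, the variable $G(x)$ is symmetric, and the term $j=1$ gives it a bounded density. This yields $c_0$.

Reveal the coefficients in stages $m=1,2,\dots$, level by level, and within each level first for even and then for odd $k$. The supports belonging to one stage have disjoint interiors. Let $\mathcal F_m$ be the resulting filtration, and put
$$v_m(x)=E\big[|G(x)-f(x)|^{-\rho}\mid\mathcal F_m\big],\qquad V_m=\int_0^1v_m(x)\,dx .$$

Let stage $m$ belong to level $j$, with $j=0$ for $m=0$. For $x\in(0,1)$, let $j'$ be the first level above $j$ with $2^{-j'-1}\le\min(x,1-x)$. Some bump of level $j'$ equals one at $x$, and its coefficient has not been revealed. For uniform $\omega$ and any real $z$, we have $E|B\omega+z|^{-\rho}\le B^{-\rho}/(1-\rho)$. Therefore
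$$v_m(x)\le C\min(2^{-j},x,1-x)^{-r'\rho}.$$
Since $r'\rho<1$, it follows that $V_0\le C$. It also follows that the integral of $v_m$ over any one support of stage $m$ is at most $B_m=C2^{-j(1-r'\rho)}$. These bounds do not depend on $f$, and $\sum_mB_m<\infty$.

Given $\mathcal F_{m-1}$, the variable $V_m$ is a nonnegative constant plus a sum of independent variables in $[0,B_m]$, one for each support. Its conditional mean is $V_{m-1}$. Using $e^x\le1+x+x^2$ on $[0,1]$, we obtain
$$E[e^{uV_m}\mid\mathcal F_{m-1}]\le\exp\{u(1+uB_m)V_{m-1}\}\qquad\text{if }0\le uB_m\le1 .$$
Choose $\lambda>0$ with $\lambda\prod_m(1+B_m)\le\min(1,1/\max_mB_m)$. Iterating backwards gives $Ee^{\lambda V_m}\le e^{V_0}$ for every $m$. Martingale convergence and Fatou's lemma finish the proof. ∎

Put $\nu=2(\mu-b)=\theta-1/r$. Then $\nu>-1/r\ge-1/2$ and $b<r$. Fix $\rho$ with $\max(0,-\nu)<\rho<1/r$, and take $G$ from Lemma 5. Let
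$$\delta=(c_1/n)^{1/\theta},\qquad\ell=\delta^{1/r},$$
where $c_1>0$ will be small. Note that $\ell\delta^\nu=\delta^\theta$.

**Step 1: the coefficient functions.** Let $\chi$ be smooth with values in $[0,1]$, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Choose $\phi_0,\dots,\phi_{r-1}\in C_c^\infty(1,2)$ with $\int x^i\phi_j\,dx=1\{i=j\}$ for $i,j<r$. For $|z|\le z_0\le1/2$, define
$$\Phi(x,z)=\chi(x)(x-z)_+^\kappa+(1-\chi(x))x_+^\kappa-\sum_{j<r}m_j(z)\phi_j(x),$$
$$m_j(z)=\int x^j\chi(x)\big[(x-z)_+^\kappa-x_+^\kappa\big]dx .$$
The substitution $x=z+u$ shows that $m_j$ is smooth, and $m_j(0)=0$. For small $z_0$, we therefore have $\Phi(x,z)>0$ for $x>z$, while $\Phi(x,z)=0$ for $x\le z$. The function $\Phi(\cdot,z)-\Phi(\cdot,z')$ is bounded, is supported in $[-1,2]$, and has vanishing moments of all orders below $r$.

Let $\gamma_0(t)=(1+t)/3$. For $g\in C^r(\mathcal T)$ with $|g^{(i)}|\le\ell^{-i}$ for $i\le r$, put
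$$\beta_g(s,t)=\delta^\kappa\Phi\Big(\frac{s-\gamma_0(t)}\delta,\ z_0g(t)\Big).$$
Its null region has boundary $\gamma_g=\gamma_0+z_0\delta g$, which satisfies (E1) for small $\delta$ and large $L$. Take the profile
$$F(u,t)=\chi(30u)\beta_g(\gamma_g(t)+u,t).$$
We check (E2) in three ranges.

- For $0<u\le\delta/2$, the profile equals $u^\kappa$.
- For $\delta/2\le u\le3\delta$, its derivatives are $O(\delta^{\kappa-j}\ell^{-i})=O(u^{\kappa-j-i/r})$.
- For $u\ge3\delta$, it equals $\chi(30u)(u+z_0\delta g(t))^\kappa$. For $i\ge1$, its derivatives are $O(u^{\kappa-j-1}\delta^{1-i/r})=O(u^{\kappa-j-i/r})$.

The integral condition in (E2) follows from these bounds if $\kappa>0$. If $\kappa=0$, it holds because $\partial_t^rF$ is $O(1/\delta)$ and is supported in $[\delta/2,3\delta]$. The same three ranges give (E3). The remainder $(1-\chi(30(s-\gamma_g)))(s-\gamma_0)_+^\kappa$ has a bounded $r$th $t$-derivative. Hence $\beta_g\in\mathcal B$ for $L\ge L_0(\kappa,r)$.

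By the vanishing moments and scaling,
$$\|(\beta_g-\beta_{\tilde g})(\cdot,t)\|_{-a}^2\lesssim\delta^{2\mu}\,1\{g(t)\ne\tilde g(t)\}. \tag{8}$$

**Step 2: reduction of the error.** Since $0<b<r$, the expression
$$\|f\|_{\mathcal H}^2=C_2\Big(\|f\|^2+\int_0^{1/r}h^{-2b-1}\|\Delta_hf\|_{L^2(0,1-rh)}^2\,dh\Big) \tag{9}$$
defines an equivalent Hilbert norm on the space $\mathcal H$ of restrictions of $H^b(\mathbb R)$ to $\mathcal T$. This is the standard description of $H^b=B_{2,2}^b$ by differences (Triebel, 1983).

Since $b>1/2$, the embedding of $\mathcal H$ in $L^2(\mathcal T)$ is Hilbert–Schmidt. So there is a centred Gaussian element $\varepsilon'$ of $L^2(\mathcal T)$ with Cameron–Martin space $\mathcal H$. By duality, $\operatorname{Var}\langle\varepsilon',g\rangle\lesssim C_2^{-1}\|g\|_{-b}^2$. For large $C_2$, C.5 shows that $\varepsilon$ is distributed as $\varepsilon'$ plus an independent Gaussian element. It therefore suffices to prove the theorem with error $\varepsilon'$.

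**Step 3: the prior and its second moment.** Let $J=[t_0,t_0+\ell]\subset\mathcal T$, and put
$$g=g_0+G((\cdot-t_0)/\ell).$$
Here $g_0$ is any fixed function that vanishes on $J$ and obeys the derivative bounds of Step 1. Let $\bar\beta=E\beta_g$.

For the moment, replace $X$ in the regression term by $X^\tau$, the convolution of the stationary process with a smooth compactly supported kernel of width $\tau$. Its spectral density obeys the bounds in C.4 up to a constant independent of $\tau$. Write the process as a linear function of a standard Gaussian sequence $Z$, and let $Z$ be observed. Then
$$U_g(t)=\langle X^\tau,(\beta_g-\bar\beta)(\cdot,t)\rangle$$
vanishes outside $J$, and $U_g=A_gZ$ for a linear map $A_g$. For fixed $\tau$, Lemma 1(i) and (3) give $E|\Delta_hU_g(t)|^2=O(h^{2r})$. So $A_g$ is Hilbert–Schmidt into $\mathcal H$.

Let $P_g$ and $\bar P$ be the laws of the sample under $\beta_g$ and $\bar\beta$. Let $g,\tilde g$ correspond to two realizations $G,\tilde G$, and let $M$ be the symmetric part of $A_g^*A_{\tilde g}$. The Cameron–Martin formula gives
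$$\int\frac{dP_g}{d\bar P}\frac{dP_{\tilde g}}{d\bar P}\,d\bar P=\big(E\exp\langle U_g,U_{\tilde g}\rangle_{\mathcal H}\big)^n\le\exp\big(n\operatorname{tr}M+2n\|M\|_{HS}^2\big), \tag{10}$$
provided $\|M\|_{HS}\le1/4$. The inequality follows by diagonalizing $M$ and using $-\frac12\log(1-2x)\le x+2x^2$ for $|x|\le1/4$.

We claim that, uniformly in $\tau$, $J$ and $g_0$,
$$\|M\|_{HS}^2\lesssim\delta^\theta,\qquad|\operatorname{tr}M|\lesssim\delta^\theta\big(1+V(G,\tilde G)\big). \tag{11}$$

Call the $L^2$ term and the range $h\ge\delta$ in (9) the *coarse part*. By (8), its expectation at $f=U_g$ is
$$O(\delta^{-2b}\ell\delta^{2\mu})=O(\delta^\theta).$$

For $h<\delta$, regard $T_h=\Delta_hA_g$ as a map into $L^2(0,1-rh)$. The function $\Delta_hU_g$ is supported in an interval of length $\ell+rh\lesssim\ell$. Lemma 1(ii), (3) and (5), together with convexity for $\bar\beta$, give
$$\|T_h\|_{HS}^2\lesssim\ell h^{2\mu},\qquad\|T_h\|_{op}^2\lesssim h^{2\mu+1}.$$
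Since $\|T_h^*T_h\|_{HS}\le\|T_h\|_{op}\|T_h\|_{HS}$ and $\nu>-1/2$,
$$\|A_g^*A_g\|_{HS}\lesssim\delta^\theta+\ell^{1/2}\int_0^\delta h^{\nu-1/2}dh\lesssim\delta^\theta+\delta^{\theta/2+(\nu+1)/2}\lesssim\delta^{\theta/2}.$$
Moreover,
$$\|M\|_{HS}^2\le\|A_g^*A_{\tilde g}\|_{HS}^2\le\|A_g^*A_g\|_{HS}\|A_{\tilde g}^*A_{\tilde g}\|_{HS}.$$
This proves the first bound in (11).

For the second, $\operatorname{tr}M=E\langle U_g,U_{\tilde g}\rangle_{\mathcal H}$. The coarse part is $O(\delta^\theta)$ by the Cauchy–Schwarz inequality. Let $h<\delta$ and $t\in J\cap[0,1-rh]$. For any two realizations $g_1,g_2$, Lemma 1(ii) and (3) give
$$\begin{aligned}\big|E\langle X^\tau,\Delta_h\beta_{g_1}(\cdot,t)\rangle\langle X^\tau,\Delta_h\beta_{g_2}(\cdot,t)\rangle\big|&\lesssim h^{2\mu}\Big[\Big(1+\frac{\delta|g_1(t)-g_2(t)|}h\Big)^{-p}+h^{1/2}\Big]\\&\lesssim h^{2\mu}(h/\delta)^\rho|g_1(t)-g_2(t)|^{-\rho}.\end{aligned}$$
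The last step uses $\rho<1/2$ and $|g_1-g_2|\le2$.

Expand $E[\Delta_hU_g\,\Delta_hU_{\tilde g}]$ into four terms and integrate over $t\in J$. The three terms that contain $\bar\beta$ are controlled by $\sup_fEV(G,f)<\infty$. The points $t\notin J$ that contribute form an interval of length at most $rh$. They give $O(h^{2\mu+1})$, and $h\le\ell(h/\delta)^\rho$. Thus
$$\Big|\int E[\Delta_hU_g\,\Delta_hU_{\tilde g}]\,dt\Big|\lesssim\ell h^{2\mu}(h/\delta)^\rho\big(1+V(G,\tilde G)\big).$$
Integrate against $h^{-2b-1}dh$ over $(0,\delta)$. The integral converges because $\nu+\rho>0$, and it is of order $\ell\delta^\nu(1+V(G,\tilde G))$. This proves (11). In particular, $\|M\|_{HS}\le1/4$ for small $c_1$.

**Step 4: conclusion.** Let $t$ lie in the middle half of $J$. Condition the prior on $\pm g(t)\ge c_0$, and let $P_\pm$ be the resulting mixtures of the $P_g$. Each conditional prior has density at most $4$ with respect to the original prior. By (10) and (11),
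$$\chi^2(P_\pm,\bar P)\le16\,E\big[\exp\{Cc_1(1+V(G,\tilde G))\}-1\big],$$
where $G$ and $\tilde G$ are independent. By Lemma 5 and dominated convergence, this is at most $1/4$ for small $c_1$. The total variation distance between $P_+$ and $P_-$ is then at most $1/2$.

As $\tau\to0$, the mixture laws of $(X_i,Y_i)_{i\le n}$ converge weakly to those of the model without smoothing. Total variation is lower semicontinuous under weak convergence, so the bound holds in that model too.

Put $x=z_0c_0\delta$. Under the positive conditional prior, an error smaller than $x$ forces $\check\Gamma_t$ to be nonempty and to lie to the right of $\gamma_0(t)$. Under the negative one, it forces $\check\Gamma_t$ to be nonempty and to lie to the left. The two conditional probabilities of an error of at least $x$ therefore sum to at least $1/2$. Each conditioning event has probability at least $1/4$, so under the prior
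$$\Pr\big\{\operatorname{dist}(\check\Gamma_t,\Gamma_t(\beta_g))\ge z_0c_0\delta\big\}\ge\tfrac18. \tag{12}$$

For the first assertion, centre $J$ at $t$ and take $g_0=0$. For small $c_1$, the interval lies in $\mathcal T$ for every $n\ge1$.

For the second, place independent copies of $G$ on $\lfloor1/\ell\rfloor$ consecutive intervals of length $\ell$. Conditioning on all the other intervals shows that (12) holds on the middle half of each. These middle halves have total length at least $1/4$. Integration over $t$ completes the proof. ∎

### D. Proofs of the remarks and of Corollary 1

*Remark 2.* Choose a fixed interval $J$ in the interior of $\mathcal T$ on which the distance between the two boundaries is bounded below. Apply Lemmas 3 and 2 with $\mathcal A=\{\alpha,\beta\}$. For small $h$, the test that selects the smaller value of $Q_{h,J}$ has both error probabilities at most $8\exp(-c|J|h^{2\mu-2\bar b})$. This tends to zero when $b>\mu$, so the two laws are singular. ∎

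*Remark 3.* Take $\beta(s,t)=\delta^\kappa\Phi((s-1/2)/\delta,z)$ with $z\in\{0,z_0\}$. The two regression terms differ by a function that is constant in $t$. As in (8), its value has variance $O(\delta^{2\mu})$. By C.5, constants belong to the Cameron–Martin space of $\varepsilon$. The Kullback–Leibler divergence is thus $O(n\delta^{2\mu})$, and the two-point bound with $\delta=(c/n)^{1/(2\mu)}$ gives the claim. ∎

*Corollary 1.* Let $b>\mu$. Choose $r>\kappa+\bar a+1$ with $1/r<2(b-\mu)$, so that $\theta<0$. Call $t$ *critical* if $\partial\Omega$ has a tangent parallel to an axis at some point $(s,t)$. There are finitely many critical values.

Let $I\subset\mathcal T$ be a compact interval with rational endpoints that contains no critical value. Over $I$, the boundary consists of finitely many disjoint smooth graphs with nonzero slope. After $I$ is rescaled to $\mathcal T$, the restriction of $\beta$ belongs to $\mathcal B(\kappa,r,L)$, and C.1–C.3 hold, for all large $L$.

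For every rational interval $I$ and integer $L$, compute $\tilde\Gamma$ from $(X_1,Y_1|_I)$. Let $\Gamma^I$ be its eventual value as $L\to\infty$, or the empty set if it is not eventually constant. By Theorem 2, almost surely $\Gamma^I$ is the part of $\partial\Omega$ over $I$, simultaneously for all rational $I$ without critical values.

Let $\mathcal G$ be the set of $(s,t)$, $0<t<1$, that belong to $\Gamma^I$ for all sufficiently short rational intervals $I$ with $t$ in their interior. Then $\mathcal G$ agrees with $\partial\Omega$ except at critical values of $t$. Consequently, $\partial\Omega$ is exactly the set of points every neighbourhood of which meets $\mathcal G$ at infinitely many values of $t$. Finally, $\Omega$ consists of the points off $\partial\Omega$ that are enclosed by an odd number of its curves. This determines the null region.

Now let $b<\mu$, so that $\nu>0$. In Part C, take a smooth nonzero $g$ supported in an interval of length $\ell$ inside $(0,1)$, and let $\beta_0$ correspond to $g=0$. Put $U(t)=\langle X,(\beta_g-\beta_0)(\cdot,t)\rangle$. By (8), Lemma 1(ii) and (3),
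$$E\|U\|_{\mathcal H}^2\lesssim\delta^\theta+\ell\int_0^\delta h^{\nu-1}dh<\infty .$$
The difference $\beta_g-\beta_0$ is supported near a segment of the line $s=\gamma_0(t)$. Choose $\beta\in\mathcal B_\infty(\kappa)$ that agrees with $\beta_0$ on a neighbourhood of this support. Then $\beta+\beta_g-\beta_0$ also belongs to $\mathcal B_\infty(\kappa)$ and has a different null region. By the Cameron–Martin theorem and Step 2, the two laws are equivalent for every finite $n$. No estimator can be almost surely correct under both. ∎
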